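# Carbon Tax Backfire under Heterogeneous Beliefs: Sharp Bounds for Linear Cournot Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by how much a higher carbon tax can raise emissions when firms differ only in their climate beliefs. The setting is the Cournot model of Nutz and Stebegg, with linear demand and constant unit costs, where we allow any finite menu of technologies common to all firms. Their conclusion that more climate concern cannot raise emissions holds in all markets if and only if at most one efficient technology emits carbon. For general menus we find the exact worst case over all market parameters. In particular, with $n$ firms whose beliefs differ by a factor of at most $\kappa$, a tax increase multiplies emissions by at most $(n+1)/2$ and by at most $\kappa/(2\sqrt\kappa-1)$. The first bound is sharp when $\kappa$ is unrestricted, the second when $n$ is.

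## 1 Introduction

Power plants are built long before the taxes on their emissions are known. Firms with access to the same technologies may therefore invest differently, because they disagree about future warming and the regulation it will bring. Nutz and Stebegg (2022) model this situation as a Cournot game in which firms mix a polluting and an emission-free technology. They prove that the equilibrium is unique and that total carbon is weakly decreasing in every firm's climate belief (their Theorems 2.3 and 4.1). Competitors may offset part of a firm's mitigation, but they cannot reverse it. A higher tax acts like a proportional increase of all beliefs, so it cannot raise emissions either.

This paper determines how far that conclusion extends. We keep the demand, the tax and the beliefs of their model, and enlarge the menu of technologies. Suppose that gas is available besides coal and renewables. Skeptical firms may then choose coal while concerned firms choose gas. A concerned firm emits less per unit of output, but expects to pay more per unit of carbon. A tax increase can therefore hurt it more than its dirtier rivals, who take over its market share. We say that the increase *backfires* if total emissions rise.

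It is known that a reallocation of output can defeat environmental policy. Levin (1985) shows that a tax can raise pollution in an asymmetric Cournot oligopoly. Closest to our mechanism, Fowlie (2009) shows that regulating only the cleaner firms can produce more emissions than regulating none; see also Ritz (2009) on leakage rates.¹ In those models, firms differ in their technology or in the rules that apply to them. Here all firms share one menu and one tax schedule. A single parameter, the belief, determines both how clean a firm is and how strongly the tax affects it. This link limits the backfire and allows us to compute its largest size. In seeking the worst case of a perverse comparative static, we follow the approach of Harks and von Falkenhausen (2013) to profits in multimarket oligopoly.

For linear demand and constant unit costs, our findings are as follows.

1. *The worst case has an explicit formula.* It depends on the number $n$ of firms, a bound $\kappa$ on the ratio of their beliefs, and a lower bound on the ratio of positive emission intensities. Two technologies and two types of firms suffice to approach it. Its supremum over beliefs and menus is $(n+1)/2$, and its supremum over market sizes and menus is $\kappa/(2\sqrt\kappa-1)$.

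2. *Monotonicity in all markets requires a single polluting technology.* A menu excludes backfire in all $n$-firm markets if and only if the ratio of the smallest to the largest positive intensity among its efficient technologies is at least $1-1/n$.

3. *Backfire of a tax requires enough disagreement.* Beliefs $\alpha_1^2,\dots,\alpha_n^2$ exclude it for all menus and market parameters if and only if $(\sum_i\alpha_i^2)(\sum_i\alpha_i^{-2})\le(n+2)^2$.

4. *Large tax increases and common increases in uncertainty are safe.* Emissions cannot rise if the tax is multiplied by at least $\kappa$, or if all firms add the same amount to their subjective variance.

Section 2 sets up the model and Section 3 constructs the examples. Section 4 states the main results. Section 5 treats the long run, and Section 6 discusses limitations. The proofs are collected in Appendices A–D.

¹ The green paradox of Sinn (2008) works through a different channel, the timing of resource extraction. Campiglio, Lamperti and Terranova (2023) study heterogeneous expectations about climate policy in a dynamic investment model.

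## 2 Equilibrium

A *menu* is a nonempty finite set $\mathcal M\subset[0,1]\times(0,\infty)$. The technology $(r,c)\in\mathcal M$ emits $r$ and costs $c$ per unit of output. Each of $n\ge2$ firms chooses a nonnegative output for each technology. Let $q_i$ be the total output of firm $i$, let $r_i$ and $c_i$ be its average intensity and unit cost, and let $k_i=r_iq_i$. Given exogenous carbon $K_{ex}\ge0$, we write
$$Q=\sum_i q_i,\qquad E=\sum_i k_i,\qquad K=K_{ex}+E.$$

The price of the good is $(A-Q)^+$, where $A>0$. The tax per unit of carbon is $b\alpha^2K$, where $b>0$ is the *tax level* and $\alpha$ is the unknown response of temperature to carbon. The *belief* $\alpha_i^2>0$ of firm $i$ is its subjective second moment of $\alpha$. With $\beta_i=b\alpha_i^2$, its expected profit is
$$\big[(A-Q)^+-c_i\big]q_i-\beta_iKk_i. \tag{2.1}$$
An equilibrium is a Nash equilibrium in pure strategies. The model of Nutz and Stebegg is the case $\mathcal M=\{(1,c),(0,c+d)\}$.

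The menu enters through the lowest unit cost at a carbon price $\tau\ge0$,
$$\phi(\tau)=\min_{(r,c)\in\mathcal M}(c+r\tau).$$
This function is positive, nondecreasing, concave and piecewise affine. A technology is *efficient* if it is the only minimizer for some $\tau>0$. Thus the efficient intensities are the slopes of $\phi$.

The *intensity ratio* of the menu is the smallest positive slope divided by the largest, and is defined as $1$ if no slope is positive. The *disagreement* among the firms is $\max_i\alpha_i^2/\min_i\alpha_i^2$.

**Proposition 2.1.** *Set $p=A-Q$ and $\tau_i=\beta_i(K+k_i)$. A profile is an equilibrium if and only if, for all $i$,*
$$q_i=\big(p-\phi(\tau_i)\big)^+,\qquad\text{and}\qquad c_i+r_i\tau_i=\phi(\tau_i)\ \text{ if } q_i>0. \tag{2.2}$$

We call $\tau_i$ the *shadow price* of firm $i$. If $q_i=0$, we let $(r_i,c_i)$ be any minimizer in $\phi(\tau_i)$, so that the second identity holds for all firms. The next result ensures that comparative statics are well defined.

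**Proposition 2.2.** *For every menu, an equilibrium exists. The quantities $(q_i,k_i)_{1\le i\le n}$ are unique and depend continuously on $(\beta_1,\dots,\beta_n,K_{ex})$.*

## 3 Examples

Throughout, primes refer to the equilibrium after a change of the tax level or the beliefs. The menu, $A$ and $K_{ex}$ stay fixed during such a change.

### 3.1 Coal, Gas and Renewables

**Example 3.1.** Let the menu consist of coal $(1,1)$, gas $(\frac12,4)$ and renewables $(0,25)$, and let $A=66$ and $K_{ex}=0$. There are 3 skeptics with $\alpha_i^2=1/48$ and 16 believers with $\alpha_i^2=8/41$, so the disagreement is below $10$. The following values satisfy (2.2).

| Tax level | $p$ | Skeptic's $(q_i,k_i,\tau_i)$ | Believer's $(q_i,k_i,\tau_i)$ | $Q$ | $E$ |
|---|---|---|---|---|---|
| $b=1$ | 10 | $(8,\,8,\,1)$ | $(2,\,1,\,8)$ | 56 | 40 |
| $b=4$ | 21 | $(15,\,15,\,5)$ | $(0,\,0,\,1440/41)$ | 45 | 45 |

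Quadrupling the tax drives the gas producers out of the market. Output falls and emissions rise by 12.5%. If gas is removed from the menu, we are back in the model of Nutz and Stebegg, where emissions cannot rise.

### 3.2 The Extremal Family

The next example has the same structure. Its shadow prices are placed so that believers barely accept gas before the tax increase, and skeptics barely accept coal after it.

**Example 3.2.** Let $s,t\ge1$ be integers with $s+t=n$. Let $0<r<1$, $\mu>1$, $g=1-1/\mu$, $w>g$ and $K_{ex}\ge0$. Define
$$x=\frac{(s+1)w-sg}{n+1},\qquad K=K_{ex}+s(x+g)+trx,\qquad K'=K_{ex}+sw,$$
and assume that
$$1+\frac wr\le\frac{\mu K'}{K'+w}. \tag{3.1}$$
Take $\mathcal M=\{(1,1),(r,2-r)\}$ and $A=2+(s+1)w$. There are $s$ skeptics with $\beta_i=1/[\mu(K+x+g)]$ and $t$ believers with $\beta_i=1/(K+rx)$. The disagreement is at most
$$\mu\Big(1+\frac{x+g}{K}\Big). \tag{3.2}$$
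In equilibrium, each skeptic produces $x+g$ at intensity $1$ and each believer produces $x$ at intensity $r$.

Now multiply the tax level by $\lambda=\mu(K+x+g)/(K'+w)$, which exceeds $1$. Then each skeptic produces $w$ at intensity $1$ and the believers produce nothing. With $\gamma=g/w$,
$$1-\frac{E}{E'}=\frac{t}{n+1}\Big[(1-r)(1-\gamma)-\frac rs-\frac\gamma t\Big]. \tag{3.3}$$

## 4 Comparative Statics

Our main theorem says that no menu and no profile of beliefs is worse than the family in Example 3.2. Let $\kappa\in[1,\infty]$ and $\rho\in[0,1]$, with the convention $1/\infty=0$. For integers $s,t\ge1$ and $r>0$, set
$$f_{s,t}(r)=(1-r)\Big(1-\frac1{\kappa r}\Big)-\frac rs-\frac1{t\kappa r},$$
and define
$$B(n,\kappa,\rho)=\max_{s+t=n}\ \sup_{r\in[\rho,1],\,r>0}\ \frac{t}{n+1}f_{s,t}(r)^+,\qquad G(n,\kappa,\rho)=\frac1{1-B(n,\kappa,\rho)}.$$

**Theorem 4.1.** *Consider $n$ firms, a menu with intensity ratio at least $\rho$, and any $A>0$ and $K_{ex}\ge0$.*

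*(i) If the disagreement is at most $\kappa$ and the tax level is raised, then $E'\le G(n,\kappa,\rho)\,E$.*

*(ii) After any change with $\beta_i'\ge\beta_i$ for all $i$, we have $E'\le G(n,\infty,\rho)\,E$.*

*(iii) Neither constant can be lowered. If $G(n,\kappa,\rho)>1$, it is the supremum of $E'/E$ over the instances of Example 3.2 that satisfy the hypotheses of (i). For $\kappa=\infty$, this remains true for each fixed $K_{ex}\ge0$.*

The product in $f_{s,t}$ reflects the two ingredients of a backfire. The believers must be cleaner than the skeptics ($r<1$), and yet expect the higher tax per unit of output ($\kappa r>1$). The other two terms dampen the effect and vanish when both groups are large.

When $n$ and $\kappa$ are both finite, the proof of sharpness takes $K_{ex}$ large relative to $E$. This describes an industry that accounts for a small share of the world's carbon.

**Corollary 4.2.** *Without restrictions on the menu,*
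$$B(n,\kappa,0)=\max_{s+t=n}\frac t{n+1}\left[1+\frac1\kappa-2\sqrt{\frac{(1+1/s)(1+1/t)}{\kappa}}\,\right]^+. \tag{4.1}$$
*Moreover,*
$$G(n,\infty,0)=\frac{n+1}2,\qquad \sup_n G(n,\kappa,0)=\frac{\kappa}{2\sqrt\kappa-1}\quad(\kappa<\infty).$$
*These two values are approached even if $K_{ex}=0$.*

For a sense of scale, Nutz and Stebegg quote the range $[0.9,2.5]$ for $\alpha$ from MacDougall, Swart and Knutti (2017). Point beliefs in that range give $\kappa\approx7.7$. The largest possible rise in emissions is then zero for three firms, about 2% for four firms and 18% for ten, and it approaches about 69% in large markets. These are worst cases in a stylized model, not forecasts.

The next two theorems characterize the individual menus and belief profiles that exclude backfire.

**Theorem 4.3.** *Fix $n$ and a menu. The following are equivalent.*

*(i) For all $A$ and $K_{ex}$, emissions are weakly decreasing in each $\beta_i$.*

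*(ii) For all $A$, $K_{ex}$ and beliefs, emissions are weakly decreasing in the tax level.*

*(iii) The intensity ratio is at least $1-1/n$.*

*In particular, these properties hold for all $n$ if and only if at most one efficient technology emits carbon.*

Thus the monotonicity theorem of Nutz and Stebegg, which holds for every $n$, extends to no menu with a second efficient polluting technology. It fails already for two firms if their emission-free technology is given any intensity in $(0,\frac12)$.

**Theorem 4.4.** *Fix beliefs $\alpha_1^2,\dots,\alpha_n^2$. Emissions are weakly decreasing in the tax level for all menus, all $A$ and all $K_{ex}$ if and only if*
$$\Big(\sum_i\alpha_i^2\Big)\Big(\sum_i\frac1{\alpha_i^2}\Big)\le(n+2)^2. \tag{4.2}$$

By (4.1) and Theorem 4.1, all profiles with disagreement at most $\kappa$ are safe exactly when
$$\kappa+\frac1\kappa\le 2+\frac{4(n+1)}{\lfloor n^2/4\rfloor}.$$
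The critical value is $7+4\sqrt3\approx13.9$ for two firms and about $3.5$ for ten, and it tends to $1$ as $n\to\infty$. The same kind of product, with the same two-player constant, appears in Ghosh (2026, Section 6.3). There it governs a different question, the convergence of best-response dynamics in congestion games.

Finally, some changes are safe whatever the menu and the number of firms.

**Theorem 4.5.** *We have $E'\le E$ in each of the following cases.*

*(i) $\min_i\beta_i'\ge\max_i\beta_i$. This holds if the disagreement is at most $\kappa<\infty$ and the tax level is multiplied by at least $\kappa$.*

*(ii) All $\beta_i$ increase by the same amount. This holds if all subjective variances of $\alpha$ increase by the same amount while the means stay fixed.*

*If $n$ and the menu are unrestricted, the factor $\kappa$ in (i) cannot be replaced by any number in $(1,\kappa)$.*

## 5 Repeated Game and Cumulative Carbon

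Let myopic firms with constant beliefs play the game repeatedly. Set $K_0=0$, and let $K_m$ be the total carbon in the equilibrium with $K_{ex}=K_{m-1}$. Define
$$\bar\tau=\min\big\{\tau\ge0:\ \phi(\tau)\ge\min(A,\sup\phi)\big\}.$$
Above this shadow price, a firm either produces nothing or produces without emissions.

**Proposition 5.1.** *For every menu, $K_m$ increases to $\bar\tau/\min_i\beta_i$.*

For constant beliefs, this extends Propositions 5.1 and 5.2 of Nutz and Stebegg. The limit is inversely proportional to $b$. A higher tax can thus accelerate emissions at first, but it lowers their eventual total.

## 6 Conclusion

With one polluting technology, a firm that has exhausted its abatement options emits nothing, and further concern about the climate does not affect its output. With two, such a firm may still pay the tax and cede its market to dirtier rivals. Disagreement alone can then make a uniform carbon tax backfire, and Theorem 4.1 gives the exact extent.

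The upper bounds use linear demand, constant unit costs and a common menu. We make no claim without these assumptions. We also have not determined the worst case when $n$ and $\kappa$ are both fixed and finite and $K_{ex}$ is required to be zero, although the upper bound applies there.

## Appendix A: Characterization, Existence and Uniqueness of Equilibrium

*Proof of Proposition 2.1.* Replacing $(A-Q)^+$ by $A-Q$ in (2.1) does not change best responses. Indeed, the two payoffs differ only if $q_i>0$ and $Q>A$. There both are negative, whereas producing nothing yields zero.

The modified payoff is concave in the firm's vector of outputs. Its derivative with respect to the output of technology $(r,c)$ is $p-q_i-c-r\tau_i$. A choice is optimal if and only if these derivatives are nonpositive and vanish for the technologies in use. This is (2.2). ∎

We record three consequences. First, $p>0$, since otherwise all $q_i$ vanish and $p=A$. Hence $E\le Q<A$.

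Second, suppose that $c+r\tau=\phi(\tau)$ and $\tilde c+\tilde r\tilde\tau=\phi(\tilde\tau)$ for two mixtures of technologies. Comparing each mixture with the optimum at the other price gives
$$\tilde r(\tilde\tau-\tau)\le\phi(\tilde\tau)-\phi(\tau)\le r(\tilde\tau-\tau). \tag{A.1}$$
In particular, $\tau<\tilde\tau$ implies $r\ge\tilde r$.

Third, within one equilibrium, a firm with a lower shadow price has weakly higher output and intensity. Thus
$$\tau_i<\tau_j\quad\Longrightarrow\quad k_i\ge k_j. \tag{A.2}$$

### A.1 Comparing Two Equilibria

Consider two equilibria with $\beta_i'\ge\beta_i$ for all $i$ and $D:=E'-E\ge0$. Write
$$\Delta=p'-p,\qquad h_i=\tau_i'-\tau_i,\qquad y_i=q_i'-q_i,\qquad e_i=k_i'-k_i,$$
so that $\sum_i y_i=-\Delta$ and $\sum_i e_i=D$. Let
$$S=\{i:e_i>0\},\qquad T=\{j:y_j<0\},\qquad x_j=-y_j\ \text{ for } j\in T.$$
We call $(i,j)\in S\times T$ a *leaking pair* if $r_i'>r_j$.

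**Lemma A.1.**

*(i) We have $\Delta\ge0$. All firms satisfy $h_i\ge0$ and $y_i\le\Delta$.*

*(ii) If $i\in S$, then $h_i>0$, $y_i>0$, $0<r_i'\le r_i$, and*
$$e_i\le r_i'y_i,\qquad r_i'h_i\le\Delta-y_i.$$

*(iii) If $j\in T$, then $h_j>0$, the intensity $r_j$ is at least some positive slope of $\phi$, and*
$$e_j\le-r_jx_j,\qquad r_jh_j\ge\Delta+x_j.$$

*(iv) The sets $S$ and $T$ are disjoint, and*
$$\sum_Tx_j\ge\Delta+\sum_Sy_i,\qquad D\le\sum_Se_i-\sum_Tr_jx_j.$$

*(v) If $T=\emptyset$, then $q'=q$ and $k'=k$. If $T\ne\emptyset$, then $\Delta>0$ and a leaking pair exists.*

*(vi) Every leaking pair satisfies $\tau_i'\le\tau_j$, $k_i\ge k_j$ and $q_i'\ge\Delta+x_j$.*

*Proof.* (i) No firm has both $h_i<0$ and $y_i\ge0$. Otherwise (A.1) would give $r_i'\ge r_i$, hence $k_i'\ge k_i$, and then $\tau_i'=\beta_i'(K'+k_i')\ge\tau_i$.

If $\Delta<0$, some firm has $y_i>0$, and (2.2) forces $h_i<0$ for that firm. Hence $\Delta\ge0$. Now $h_i<0$ would imply $y_i\ge0$ by (2.2), so $h_i\ge0$. Finally, (2.2) gives $y_i\le\Delta$.

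(ii) As $e_i>0$, we have $h_i>0$ and hence $r_i'\le r_i$. Thus $0<e_i\le r_i'y_i$, and both factors are positive. Since $q_i'>0$, (2.2) and (A.1) give $y_i\le\Delta-[\phi(\tau_i')-\phi(\tau_i)]\le\Delta-r_i'h_i$.

(iii) Since $q_j>0$, (2.2) and (A.1) give
$$0<\Delta+x_j\le\phi(\tau_j')-\phi(\tau_j)\le r_jh_j.$$
Hence $h_j>0$, and the right derivative of $\phi$ at $\tau_j$ is positive by concavity. That derivative is at most $r_j$ by (A.1). Finally, $r_j'\le r_j$ yields $e_j\le r_jy_j$.

(iv) Disjointness follows from (ii). For the inequalities, use (iii) and the facts that $y_i\ge0$ outside $T$ and $e_i\le0$ outside $S$.

(v) If $T=\emptyset$, then $\sum_iy_i=-\Delta\le0$ forces all $y_i$ to vanish. Then $S=\emptyset$ by (ii), and $\sum_ie_i\ge0$ forces all $e_i$ to vanish.

Let $T\ne\emptyset$. If $\Delta=0$, then (i) and $\sum_iy_i=0$ would force all $y_i$ to vanish, so $\Delta>0$. If no pair were leaking, (ii)–(iv) would give $D\le-\Delta\min_Tr_j<0$.

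(vi) By (A.1), $r_i'>r_j$ implies $\tau_i'\le\tau_j$. Thus $\tau_i<\tau_j$, and $k_i\ge k_j$ by (A.2). Moreover, $q_i'\ge p+\Delta-\phi(\tau_j)=\Delta+q_j\ge\Delta+x_j$. ∎

### A.2 Proof of Proposition 2.2

*Existence.* A game has an equilibrium if its strategy sets are nonempty compact convex subsets of Euclidean spaces, and its payoffs are continuous and concave in the player's own strategy (Rosen, 1965, Theorem 1). Apply this to the modified payoffs under the constraints $q_i\le A$. Deviations with $q_i>A$ yield negative profit, so the constraints can be dropped.

*Uniqueness.* Take two equilibria with $\beta'=\beta$, labeled so that $D\ge0$. By Lemma A.1(v), it suffices to rule out $T\ne\emptyset$.

Choose $j\in T$ with minimal $r_j$. Then $0<h_j=\beta_j(D+e_j)<\beta_jD$ and $K\ge k_j>0$. Hence $\varepsilon:=D/K$ is positive and $h_j<\varepsilon\tau_j$. By Lemma A.1(iii) and (2.2),
$$\Delta<\varepsilon r_j\tau_j<\varepsilon(p-c_j). \tag{A.3}$$
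Let $S^*=\{i\in S:r_i'>r_j\}$. Parts (ii), (iv) and (v) of the lemma give
$$\varepsilon K=D\le\sum_{S^*}e_i-r_j\Delta<\sum_{S^*}e_i.$$
Therefore some $i\in S^*$ has $e_i>\varepsilon k_i$. For this firm, $\tau_i'>(1+\varepsilon)\tau_i$. As $0<r_i'\le r_i$, we also have $q_i'>(1+\varepsilon)q_i$.

On the other hand, $c_i'+r_i'\tau_i'\le c_j+r_j\tau_i'$ and $r_i'>r_j$ imply $c_i'\le c_j$. Using (A.3),
$$q_i'=p+\Delta-c_i'-r_i'\tau_i'<(1+\varepsilon)(p-c_i'-r_i'\tau_i)\le(1+\varepsilon)\big(p-\phi(\tau_i)\big)\le(1+\varepsilon)q_i,$$
a contradiction.

*Continuity.* Equilibria are uniformly bounded, and a limit of equilibria is an equilibrium for the limiting parameters. Continuity now follows from uniqueness. ∎

## Appendix B: Proofs for Section 3

Example 3.1 is checked by substituting the table into (2.2), with $\phi(\tau)=\min\{1+\tau,\,4+\tau/2,\,25\}$.

*Proof for Example 3.2.* Here $\phi(\tau)=1+\tau$ for $\tau\le1$ and $\phi(\tau)=2+r(\tau-1)$ for $\tau\ge1$. Since $w>g$, we have $x>0$.

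In the first profile, $Q=nx+sg$ and $p=2+x$. The shadow prices are $1/\mu$ for skeptics and $1$ for believers. As $\phi(1/\mu)=2-g$ and $\phi(1)=2$, (2.2) holds. The disagreement equals $\mu(K+x+g)/(K+rx)$, which gives (3.2).

Condition (3.1) implies $w<\mu-1=\mu g$. Therefore
$$\mu(K+x+g)\ge K_{ex}+(s+1)\mu g>K'+w,$$
that is, $\lambda>1$. In the second profile, $p'=2+w$ and skeptics have shadow price $1$. Believers have shadow price
$$\frac{\lambda K'}{K+rx}\ge\frac{\mu K'}{K'+w}\ge1+\frac wr,$$
at which $\phi\ge p'$. Again (2.2) holds.

Finally, $E'=sw$, $E=sg+(s+tr)x$ and $x/w=(s+1-s\gamma)/(n+1)$. Hence
$$(n+1)\Big(1-\frac E{E'}\Big)=(n+1)(1-\gamma)-\Big(1+\frac{tr}s\Big)(s+1-s\gamma),$$
which simplifies to (3.3). ∎

## Appendix C: Proofs for Section 4

### C.1 The Upper Bound

*Proof of Theorem 4.1(i) and (ii).* We treat both claims together, taking $\kappa=\infty$ for (ii). Write $B=B(n,\kappa,\rho)\in[0,1)$, and suppose for contradiction that $E'-E>BE'$. Since $E'\ge\sum_Sr_i'q_i'$, Lemma A.1 gives
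$$\sum_Sr_i'(y_i-Bq_i')-\sum_Tr_jx_j>0, \tag{C.1}$$
$$\sum_Tx_j\ge\Delta+\sum_Sy_i,\qquad r_i'h_i\le\Delta-y_i\ \ (i\in S),\qquad r_jh_j\ge\Delta+x_j\ \ (j\in T). \tag{C.2}$$
In addition, every leaking pair satisfies
$$q_i'\ge\Delta+x_j,\qquad h_j\le\kappa h_i. \tag{C.3}$$
The first inequality is Lemma A.1(vi). The second is void for $\kappa=\infty$. Otherwise $\beta'=\lambda\beta$ for some $\lambda>1$, and every firm $l$ satisfies
$$h_l/\beta_l=\lambda K'-K+(\lambda-1)k_l+\lambda e_l.$$
As $k_i\ge k_j$ and $e_i>0>e_j$, we get $h_j/\beta_j\le h_i/\beta_i$. This proves (C.3).

*Step 1: Reduction to leaking pairs.* We modify the numbers $y_i,x_j$ and shrink the sets $S,T$, keeping all other quantities fixed. The modified numbers need not come from equilibria, but they will still satisfy (C.1)–(C.3).

Suppose that some $(i,j)\in S\times T$ has $r_i'\le r_j$. Subtract $\min(y_i,x_j)$ from both $y_i$ and $x_j$, and delete each index whose number has become zero. The subtraction does not lower the left side of (C.1). Neither does the deletion, which removes only nonpositive terms. Both operations preserve (C.2) and (C.3). After finitely many repetitions, all remaining pairs are leaking.

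Next, delete every $i\in S$ with $y_i\le Bq_i'$. This again preserves (C.1)–(C.3). Now $S\ne\emptyset$ by (C.1), and then $T\ne\emptyset$ by (C.2).

*Step 2: Averaging.* Let $s=|S|$ and $t=|T|$, so that $s+t\le n$. Let $\bar y$ and $\bar x$ be the averages of the remaining $y_i$ and $x_j$, and put
$$u=\Delta+\bar x,\qquad a=\Delta-\bar y.$$
We have $a>0$ by (C.2), because $r_i'h_i>0$ on $S$. By (C.3), $q_i'\ge u$ and hence $y_i>Bu$ for all $i\in S$. Thus (C.1) yields
$$\sum_Sr_i'(y_i-Bu)>\sum_Tr_jx_j. \tag{C.4}$$
Define
$$r=\frac{s(\bar y-Bu)}{t\bar x}>0.$$
We claim that
$$\rho<r<1,\qquad a>\frac u{\kappa r}. \tag{C.5}$$

The first inequality in (C.2) gives $t\bar x>s\bar y$, so $r<1$. Let $R$ be the largest slope of $\phi$. On $S$ we have $\tau_i'>0$ and hence $r_i'\le R$. On $T$ we have $r_j\ge\rho R$ by Lemma A.1(iii). So (C.4) gives $r>\rho$.

For $\kappa=\infty$, the last claim is $a>0$. For $\kappa<\infty$, let $h=\min_Sh_i$. By (C.2) and (C.3),
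$$r_i'\le\frac{\Delta-y_i}{h}\quad(i\in S),\qquad r_j\ge\frac{\Delta+x_j}{\kappa h}\quad(j\in T).$$
Insert these bounds into (C.4) and apply Jensen's inequality on both sides:
$$sa(\bar y-Bu)\ \ge\ \sum_S(\Delta-y_i)(y_i-Bu)\ >\ \frac1\kappa\sum_T(\Delta+x_j)x_j\ \ge\ \frac{tu\bar x}\kappa.$$
This says $ar>u/\kappa$, so (C.5) holds.

*Step 3: Conclusion.* Let $N=s+t+1$. Since $\bar y=u-a-\bar x$ and $\Delta=u-\bar x$, the inequality $t\bar x\ge\Delta+s\bar y$ reads
$$N\bar x\ge(s+1)u-sa.$$
The definition of $r$ gives $Bu=u-a-(1+rt/s)\bar x$. Combining these relations and then using (C.5),
$$NBu\ \le\ tu\Big(1-r-\frac rs\Big)-a\big[t(1-r)+1\big]\ <\ tu\,f_{s,t}(r).$$
In particular, $f_{s,t}(r)>0$. Both $f_{s,t}(r)$ and $t/(s+t+1)$ are nondecreasing in $t$, and $t\le n-s$. Hence
$$B<\frac{t}{s+t+1}f_{s,t}(r)\le\frac{n-s}{n+1}f_{s,n-s}(r)\le B,$$
a contradiction. ∎

### C.2 Sharpness

*Proof of Theorem 4.1(iii).* If $G=1$, take a menu with a single polluting technology, equal beliefs, and $A$ so large that $E>0$. Small tax increases make $E'/E$ arbitrarily close to $1$, by continuity.

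Let $G>1$. Fix $s+t=n$ and a positive $r\in[\rho,1]$ with $f_{s,t}(r)>0$. Positivity implies $r<1$ and $\kappa r>1$. The menu of Example 3.2 has intensity ratio $r$. In view of (3.3), it suffices to find instances with disagreement at most $\kappa$ and $\gamma\to1/(\kappa r)$.

If $\kappa<\infty$, choose
$$\mu\in(1/r,\kappa),\qquad w\in\big(g,\,r(\mu-1)\big). \tag{C.6}$$
The second interval is nonempty because $r(\mu-1)=r\mu g>g$. For large $K_{ex}$, (3.1) holds and (3.2) is below $\kappa$. Taking $\mu$ close to $\kappa$ and $w$ close to $r\mu g$ brings $\gamma$ arbitrarily close to $1/(\kappa r)$.

If $\kappa=\infty$, fix any $K_{ex}\ge0$, and take $w>1$ and $\mu=2(1+w/r)$. Then (3.1) holds because $K'\ge w$, and $\gamma\to0$ as $w\to\infty$. A tax increase is a special case of the changes in (ii), so that bound is sharp as well. ∎

*Proof of Corollary 4.2.* We can write
$$f_{s,t}(r)=1+\frac1\kappa-\Big(1+\frac1s\Big)r-\Big(1+\frac1t\Big)\frac1{\kappa r}.$$
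Its supremum over $r>0$ is the bracket in (4.1), and $f_{s,t}(r)<0$ for $r>1$. This proves (4.1). For $\kappa=\infty$ it gives $B=(n-1)/(n+1)$, and Theorem 4.1(iii) allows $K_{ex}=0$.

Let $\kappa<\infty$. For all $r>0$,
$$f_{s,t}(r)\le(1-r)\Big(1-\frac1{\kappa r}\Big)\le\big(1-\kappa^{-1/2}\big)^2,$$
so $G(n,\kappa,0)\le\kappa/(2\sqrt\kappa-1)$.

For the converse we may assume $\kappa>1$. Take $K_{ex}=0$, $r=\kappa^{-1/2}$, $t=s^2$, and $\mu,w$ as in (C.6). Then $K'/(K'+w)=s/(s+1)$ and $(x+g)/K\le1/s$. For large $s$, (3.1) therefore holds and (3.2) is below $\kappa$. As $s\to\infty$, (3.3) tends to $(1-r)(1-\gamma)$. It remains to let $\gamma\to1/(\kappa r)=\kappa^{-1/2}$. ∎

### C.3 Safe Menus, Beliefs and Changes

The first lemma produces backfire for a prescribed menu and prescribed beliefs.

**Lemma C.1.** *Suppose that $\phi$ is differentiable at $\theta_1,\dots,\theta_n>0$, with slopes $m_i=\phi'(\theta_i)$, and that*
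$$\Big(\sum_im_i\Big)\Big(\sum_im_i\theta_i\Big)>(n+1)\sum_im_i^2\theta_i. \tag{C.7}$$
*Then, for the beliefs $\alpha_i^2=\theta_i$ and suitable $A$ and $K_{ex}$, some tax increase backfires.*

*Proof.* Choose $\lambda>1$ such that $\phi$ is affine on a neighborhood of each interval $[\theta_i,\lambda\theta_i]$. Fix $A>(n+1)\max_i\phi(\lambda\theta_i)$, and consider the tax levels $b=\ell/K_{ex}$ for $\ell\in\{1,\lambda\}$.

Since $E<A$, we have $\tau_i\to\ell\theta_i$ as $K_{ex}\to\infty$. Since $q_i\le p$ for all $i$, we have $p\ge A/(n+1)$. For large $K_{ex}$, every firm therefore produces, firm $i$ has intensity $m_i$, and $(n+1)p=A+\sum_j\phi(\tau_j)$. It follows that
$$E'-E\ \longrightarrow\ (\lambda-1)\sum_im_i\Big(\frac{\sum_jm_j\theta_j}{n+1}-m_i\theta_i\Big)>0.\qquad∎$$

*Proof of Theorem 4.3.* For $\kappa=\infty$, $r\ge1-1/n$ and $s\le n-1$, we have $f_{s,t}(r)=1-r-r/s\le0$. So (iii) implies (i) by Theorem 4.1(ii). Clearly (i) implies (ii).

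Suppose that (iii) fails. Then the largest slope $R$ and the smallest positive slope $m$ of $\phi$ satisfy $nm<(n-1)R$. Choose $\theta_n$ in the interior of the piece with slope $m$, and let $\theta_1=\dots=\theta_{n-1}\downarrow0$. The left side of (C.7) minus the right side tends to $m\theta_n[(n-1)R-nm]>0$. By Lemma C.1, (ii) fails. ∎

The second lemma reduces a backfire to a comparison with equal emissions.

**Lemma C.2.** *For $v\ge0$, let either $\beta_i(v)=(1+v)\beta_i$ for all $i$, or $\beta_i(v)=\beta_i+v$ for all $i$. Suppose that the corresponding emissions satisfy $E(v_0)>E(0)$ for some $v_0>0$. Then there is $v>0$ with $E(v)=E(0)>0$, and $T\ne\emptyset$ in the comparison of these two equilibria.*

*Proof.* Theorem 4.1(ii) shows that $E(0)>0$. Equilibrium profits are nonnegative, so $\beta_i(v)k_i(v)^2\le A^2$ and $E(v)\to0$ as $v\to\infty$. By continuity, $E(v)=E(0)$ for some $v>v_0$.

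If $T=\emptyset$, then $q'=q$ and $k'=k$ by Lemma A.1(v). A firm with $k_i>0$ then has $r_i'>0$ and $h_i>0$, so $\phi(\tau_i')>\phi(\tau_i)$ by (A.1). But both values equal $p-q_i$, a contradiction. ∎

*Proof of Theorem 4.4.* Suppose that some tax increase backfires. Take $\beta'=(1+v)\beta$ as in Lemma C.2. Then $K'=K>0$ and
$$h_i=v\tau_i+\beta_i'e_i.$$
We claim that
$$v\tau_ie_i\le y_i(\Delta-y_i)\quad\text{for all } i,\qquad\text{strictly for } i\in T.$$
For $i\in S\cup T$ we have $e_i\ne0$, so $v\tau_ie_i<h_ie_i$. Moreover, $h_ie_i\le y_i(\Delta-y_i)$ by Lemma A.1(ii) and (iii). All other firms satisfy $e_i\le0\le y_i\le\Delta$. This proves the claim.

Divide by $\tau_i$ and sum. As $\sum_ie_i=0$ and $\sum_i(\Delta/2-y_i)=(n+2)\Delta/2$, the Cauchy–Schwarz inequality gives
$$0<\frac{\Delta^2}4\sum_i\frac1{\tau_i}-\sum_i\frac{(\Delta/2-y_i)^2}{\tau_i}\le\frac{\Delta^2}4\Big[\sum_i\frac1{\tau_i}-\frac{(n+2)^2}{\sum_i\tau_i}\Big].$$
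By (A.2), $\tau_i<\tau_j$ implies $\tau_j/\tau_i\le\beta_j/\beta_i$. Since $z+1/z$ is increasing for $z\ge1$,
$$(n+2)^2<n+\sum_{i<j}\Big(\frac{\tau_i}{\tau_j}+\frac{\tau_j}{\tau_i}\Big)\le n+\sum_{i<j}\Big(\frac{\beta_i}{\beta_j}+\frac{\beta_j}{\beta_i}\Big).$$
The right side equals the product in (4.2), so (4.2) fails.

Conversely, suppose that (4.2) fails. Put $\theta_i=\alpha_i^2$, $\Theta=\sum_i\theta_i$ and $H=\sum_i1/\theta_i$. Let the menu consist of the slopes and intercepts of the tangents at $\theta_1,\dots,\theta_n$ to the strictly concave function
$$\psi(\tau)=1+\varepsilon\big[\log\tau+(n+2)\tau/\Theta\big].$$
For small $\varepsilon>0$, the slopes lie in $(0,1)$ and the intercepts are positive. By strict concavity, $\phi$ is differentiable at $\theta_i$ with slope $m_i=\varepsilon[1/\theta_i+(n+2)/\Theta]$. We compute
$$\sum_im_i\theta_i=2(n+1)\varepsilon,\qquad 2\varepsilon\sum_im_i-\sum_im_i^2\theta_i=\varepsilon^2\Big[H-\frac{(n+2)^2}\Theta\Big]>0.$$
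Thus (C.7) holds, and Lemma C.1 applies. ∎

*Proof of Theorem 4.5.* Suppose that $E'>E$.

(i) Lemma A.1 provides a leaking pair $(i,j)$. It satisfies $\beta_i'(K'+k_i')\le\beta_j(K+k_j)$ and $K'+k_i'>K+k_j$. Hence $\beta_i'<\beta_j$, contrary to the hypothesis.

(ii) Pass to $\beta_i'=\beta_i+v$ as in Lemma C.2, and take a leaking pair $(i,j)$. Since $K'=K$, every firm $l$ has $h_l=v(K+k_l)+\beta_l'e_l$. As $k_i\ge k_j$ and $e_i>0>e_j$, we get $h_i>h_j$. Lemma A.1 now gives $\Delta>r_i'h_i>r_jh_j>\Delta$, a contradiction.

For the last assertion, let $\kappa>1$. By Corollary 4.2, we can choose $n$ with $G(n,\kappa,0)>1$. The proof of Theorem 4.1(iii) then yields backfiring instances of Example 3.2, with $\mu$ arbitrarily close to $\kappa$, for all sufficiently large $K_{ex}$. Their tax factors $\lambda$ tend to $\mu$ as $K_{ex}\to\infty$. ∎

## Appendix D: Proof for Section 5

*Proof of Proposition 5.1.* Let $\beta_*=\min_i\beta_i$. If firm $i$ emits in round $m$, then $\phi(\tau_i)<A$ and $r_i>0$. By (A.1), $\phi(\tau)<\phi(\tau_i)$ for all $\tau<\tau_i$, so $\tau_i\le\bar\tau$. Hence $K_m\le\tau_i/\beta_i\le\bar\tau/\beta_*$. If no firm emits, then $K_m=K_{m-1}$. Thus $K_m$ increases to a limit $K_\infty\le\bar\tau/\beta_*$.

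By Proposition 2.2, the equilibrium with $K_{ex}=K_\infty$ has $E=\lim_m(K_m-K_{m-1})=0$. Its shadow prices are therefore $\tau_i=\beta_iK_\infty$.

Suppose that $\beta_*K_\infty<\bar\tau$, and take a firm $i$ with $\beta_i=\beta_*$. It has the lowest value of $\phi(\tau_i)$ among all firms, and this value is below $A$. So it produces, because otherwise no firm would produce and $p=A>\phi(\tau_i)$. Moreover, $\phi(\tau_i)<\sup\phi$ implies $r_i>0$ by (A.1). This contradicts $E=0$. ∎
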